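# Regret under a Commitment Deadline: Exact Limits and a Low-Complexity Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm with horizon $T$ must commit to one arm by a deadline fixed in advance. We determine its smallest possible regret, including the leading constant, when the deadline is $c\log T$. For two Gaussian arms with a known lower bound on the gap, the constant has an explicit formula, and a simple index rule attains it on every instance. Even the earliest feasible deadline costs less than 8% in regret. For any number of arms, any regular one-parameter exponential family and any structure on the means, we characterize the constant by a deterministic scheduling problem. One algorithm attains it on all instances at once. The usual change-of-measure bound is not tight here, because the learner must hold rounds in reserve for data that it will almost never see. With many Gaussian arms, a reserve large enough for one pairwise comparison suffices.

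## 1 Introduction

Many experiments have an end date that is set before the first observation. Zhang and Ying (2023) studied this requirement in stochastic bandits. Given a lower bound $h$ on the reward gaps of $A$ Gaussian arms, their algorithm EOCP commits after about $8A\log T/h^2$ rounds. Its regret is asymptotically at most the Lai–Robbins value $\sum_a 2\log T/\Delta_a$. They also showed that order $\log T$ rounds are necessary.

**Regret under a Deadline:** Once $h$ is known, the Lai–Robbins value is no longer a lower bound. This leaves a basic question: *for a given deadline, what is the optimal regret?* For two arms with a known gap, Garivier, Kaufmann and Lattimore (2016) found the optimal constants for fixed designs and for unrestricted algorithms. These differ by a factor of eight. To our knowledge, the constant has not been determined for adaptive sampling with any deadline of order $\log T$.

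**Connection to Best Arm Identification:** Existing sharp trade-offs between regret and experiment length concern the *expected* length (Qin and Russo, 2024; Yang, Tan and Jin, 2024). They require enough evidence against each rival instance when the data are typical. A deadline also binds when the data change course. A learner who has spent too many rounds on the apparent winner can then reach the deadline undecided. Such paths are rare, but they matter when the allowed error is $1/T$.

| Algorithm | Commitment round, in units of $\log T/\Delta^2$ | Regret, in units of $\log T/\Delta$ |
|---|---|---|
| Fixed design (Garivier et al.) | 8 | 4 |
| Sequential explore-then-commit (Garivier et al.) | random | 1 |
| $\Delta$-UCB (Garivier et al.) | no commitment | 0.5 |
| EOCP (Zhang and Ying) | 16 | at most 2 |
| **EWR, with matching lower bound** | 16 | 0.5173… |
| **EWR, with matching lower bound** | 8 | 0.5395… |

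*Table 1: Two Gaussian arms with gap $\Delta=h$.*

**Our Contributions:**

- For two Gaussian arms, we find the optimal regret constant for every gap and every feasible deadline. The algorithm *Exploit With a Reserve* (EWR) attains it (Theorems 1 and 2).
- For general structured bandits, we characterize the optimal constant and prove that an instance-optimal algorithm exists (Theorem 3).
- For $A$ Gaussian arms and any deadline at least half of EOCP's, we show that the classical bound is never tight. We locate the true constant within a factor $1+9/(16A^2)$ (Theorem 4).

## 2 Preliminaries

**Bandit Model:** There are $A$ arms. Rewards come from a one-parameter exponential family with densities $e^{\theta x-\psi(\theta)}$ and an open natural parameter space. The possible means form an open interval $\mathcal D$, and $\mathsf{KL}(y,\lambda)$ is the divergence between the members with means $y$ and $\lambda$.

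A *model* is a known set $\mathcal M\subset\mathcal D^A$. Each instance $\mu\in\mathcal M$ has a unique optimal arm $a^*(\mu)$, and we assume this arm is not the same for all instances. The main example has unit-variance Gaussian rewards and
$$\mathcal G=\{\mu\in\mathbb R^A:\ \Delta_a\ge h\text{ for all }a\ne a^*(\mu)\},\qquad \Delta_a=\max_b\mu_b-\mu_a .$$

**Regret:** Let $A_t$ be the arm pulled in round $t$, and let $N_t(a)$ count the pulls of $a$ through round $t$. The regret is $\mathsf{Reg}_\mu(T)=\sum_a\Delta_a\mathbb E_\mu N_T(a)$.

**Commitment:** An algorithm knows $T$ and has a deterministic deadline $T_{\rm c}$. After that round it plays a single arm $\hat a$. It may randomize.

**Problem Formulation:** For $c>0$, call an algorithm *$c$-admissible* if
$$\limsup_{T\to\infty}\frac{T_{\rm c}}{\log T}\le c\quad\text{and}\quad \mathbb P_\lambda(\hat a\ne a^*(\lambda))\le T^{-1+o(1)}\ \text{ for each }\lambda\in\mathcal M .$$
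Given the deadline, the error condition is necessary for logarithmic regret. We seek the smallest regret constant among $c$-admissible algorithms.

## 3 A Low-Complexity Algorithm

Consider two Gaussian arms, an even deadline $m$ and an exploration level $l$. Write $I(p,q)=pq/(p+q)$. This is the inverse variance of the estimated gap after $p$ and $q$ pulls.

Suppose one arm has $p\ge m/2$ pulls and the other has $q$, with $p+q<m$. Put
$$I=I(p,q),\qquad J=I(p+1,\,m-p-1).$$
Then $J>I$, and $J$ is the most information that can be available at the deadline if the first arm is pulled again. Define the bonus
$$
b(p,q)=\begin{cases}\sqrt{(2l-h^2J)_+\,(1/I-1/J)}&\text{if }h^2J^2\ge 2lI,\\[2pt] \sqrt{2l/I}-h&\text{otherwise.}\end{cases}
$$

**Algorithm 1 (EWR).** Let $\hat\mu_a$ and $N(a)$ be the current empirical mean and count of arm $a$.

1. Pull each arm $\lceil\sqrt m\rceil$ times.
2. Pull the empirical leader until some arm has $m/2$ pulls. Call that arm the incumbent $i$, and the other arm $j$.
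3. In each remaining round through round $m$, pull $i$ if $\hat\mu_i\ge\hat\mu_j+b(N(i),N(j))$. Otherwise pull $j$.
4. Commit to the arm with the larger empirical mean.

Greedy play is safe in Step 2 because a balanced design can still be completed. In Step 3, each pull of the incumbent lowers $J$. The pull is allowed only if the current lead $X$ satisfies
$$\frac{X^2}{2(1/I-1/J)}+\frac{h^2J}{2}\ge l .$$
The left side is the large-deviation cost, under a gap of $h$, of seeing this lead and then finishing in a tie.

## 4 Main Results

In this section $\mathcal M=\mathcal G$ and $A=2$. For $c\ge 8/h^2$, define
$$
\boxed{\;R(\Delta,c)=\max_{0\le r\le c/2}\ \frac{\Delta\, r\,g(r)}{g(r)+\Delta^2 r},\qquad g(r)=\Big(2-h^2r\big(1-\tfrac rc\big)\Big)_+ .\;}\tag{1}
$$

### 4.1 Regret of EWR

**Theorem 1.** Let $m\ge16$ be even, let $l=\log T+2\log m$, and suppose $8l/h^2\le m\le T$. On every instance with gap $\Delta>0$, EWR satisfies
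$$\mathbb P_\mu(\hat a\ne a^*)\le m^2\exp\big(-l\min\{1,\Delta^2/h^2\}\big).$$
This bound equals $1/T$ when $\Delta\ge h$. If $m/\log T\to c$ and $\Delta\ge h$, then
$$\limsup_{T\to\infty}\frac{\mathsf{Reg}_\mu(T)}{\log T}\le R(\Delta,c).$$

Every $c\ge8/h^2$ can be obtained in this way. The error bound also covers a misspecified $h$. At the earliest deadline, EWR achieves the error exponent of the balanced fixed design on all gaps below $h$.

**Proof Roadmap:** The incumbent's last pull determines the final counts. The bonus at that pull places the error event in a Gaussian half-space of small probability. For regret, we find the largest count at which the bonus can still exceed the gap.

### 4.2 Fundamental Limits of Regret under a Deadline

**Theorem 2.** No algorithm is $c$-admissible if $c<8/h^2$. If $c\ge8/h^2$, every $c$-admissible algorithm satisfies, on every instance with gap $\Delta\ge h$,
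$$\liminf_{T\to\infty}\frac{\mathsf{Reg}_\mu(T)}{\log T}\ge R(\Delta,c).$$

The threshold $8/h^2$ reflects the known two-armed fixed-budget rate (Kaufmann, Cappé and Garivier, 2016). The regret bound is the new part. Its proof uses only alternatives with gap exactly $h$, so it also applies to the known-gap setting of Table 1.

**Proof Roadmap:** We let rewards follow $\mu$ until the best arm has $(c-r)\log T$ pulls, and then change both means. If the other arm has too few pulls, two instances with opposite best arms remain plausible at the deadline, however the remaining rounds are spent.

Without a deadline, the classical lower bound in $\mathcal G$ has constant $2\Delta/(\Delta+h)^2$ (Graves and Lai, 1997).

**Corollary 1.** For all $\Delta\ge h$ and $c\ge8/h^2$,
$$\frac{2\Delta}{(\Delta+h)^2}\le R(\Delta,c)<1.08\cdot\frac{2\Delta}{(\Delta+h)^2}.$$

## 5 Regret Optimality for General Bandits

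### 5.1 Arbitrary Models

Fix $\mu\in\mathcal M$. A vector $x\in\mathbb R_+^A$ records pull counts in units of $\log T$. Write
$$|x|=\sum_ax_a,\qquad e_x(\lambda)=\sum_ax_a\mathsf{KL}(\mu_a,\lambda_a).$$
Call $x$ *conclusive* if $e_x(\lambda)\ge1$ for every $\lambda\in\mathcal M$ with $a^*(\lambda)\neq a^*(\mu)$. The classical change-of-measure bound is the minimum of $\sum_a\Delta_ax_a$ over conclusive $x$ with $|x|\le c$.

**The Reserve:** The $(k,\eta)$-game from $x$ has $k$ moves and step size $\eta>0$. Each $\lambda\in\mathcal M$ starts with score $e_x(\lambda)$. In a move, the learner names an arm $a$ and an adversary replies with a value $y$. The score of each $\lambda$ then grows by $\eta\,\mathsf{KL}(y,\lambda_a)$. Replies range over $\mathcal Y$, which consists of $\mathcal D$ and any endpoint at which $\mathsf{KL}(\cdot,\lambda_a)$ has a finite limit.

An instance *survives* if its final score is below 1. The learner wins if all survivors have the same optimal arm. Define the *reserve*
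$$\rho(x)=\inf\{k\eta:\text{the learner has a winning strategy in the }(k,\eta)\text{-game from }x\}.$$
The number $c_0=\rho(0)$ does not depend on $\mu$.

**Schedules:** A *schedule* is a coordinatewise chain $0=x^0\le\dots\le x^n$ with $x^n$ conclusive. Its *cost* is $\sum_a\Delta_ax^n_a$. Its *duration* is
$$\max_{j<n}\big(|x^{j+1}|+\rho(x^j)\big).$$
The duration thus includes the time needed to recover if any step produces surprising data. Let
$$C(\mu,c)=\lim_{c'\downarrow c}\ \inf\{\text{cost of a schedule with duration at most }c'\}.$$

**Theorem 3.** No algorithm is $c$-admissible if $c<c_0$. For $c_0\le c<\infty$:

1. Every $c$-admissible algorithm has $\liminf_T\mathsf{Reg}_\mu(T)/\log T\ge C(\mu,c)$ for all $\mu\in\mathcal M$.
2. One $c$-admissible algorithm has $\mathsf{Reg}_\mu(T)/\log T\to C(\mu,c)$ for all $\mu\in\mathcal M$. For large $T$, its error is at most $1/T$ uniformly over $\mathcal M$.

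No compactness or convexity of $\mathcal M$ is required. For two Gaussian arms, Theorems 1 and 2 show that $C=R$.

The reserve can make the constant positive where the classical bound is zero. Take the two Gaussian instances $\mu=(0,-1)$ and $\lambda=(-\frac12,1)$, with $c=8$. The vector $(8,0)$ is conclusive and costs nothing. But replying with $\lambda$ shows that $\rho(x)\ge\frac12$ whenever $x$ is not conclusive. So the first conclusive point must satisfy $x_1+x_2\le7.5$ as well as $x_1/8+2x_2\ge1$. Hence $C(\mu,8)\ge1/30$.

### 5.2 Many Gaussian Arms

Let $\mu\in\mathcal G$ have optimal arm 1. For $a\ne1$ and $u\ge h^{-2}$, set
$$G_a=\frac{(\Delta_a+h)^2}{2},\qquad x_a(u)=\frac1{G_a-1/u}.$$
For $c\ge A/h^2$, let $U(c)$ be the largest $u\ge h^{-2}$ with $u+\sum_{a\ne1}x_a(u)\le c$. The classical bound equals
$$S(c)=\sum_{a\ne1}\Delta_a\,x_a(U(c)).$$

**Theorem 4.** For every $A\ge2$ and $c\ge4A/h^2$,
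$$
S(c)<S\Big(c-\frac{2}{(\Delta_{\max}+h)^2}\Big)\le C(\mu,c)\le S\Big(c-\frac4{h^2}\Big)\le\Big(1+\frac{9}{c^2h^4}\Big)S(c).
$$

Relative to the classical bound, a hard deadline therefore forfeits at most $4\log T/h^2$ rounds, however many arms there are.

## 6 Numerical Values

Table 2 evaluates the formulas for two arms with $h=1$. In this model the reserve changes the constant only slightly. Most of the improvement in Table 1 comes from the sampling rule.

| | $R$, $c=8$ | $S$, $c=8$ | $R$, $c=16$ | $S$, $c=16$ | No deadline |
|---|---|---|---|---|---|
| $\Delta=1$ | 0.5395 | 0.5359 | 0.5173 | 0.5167 | 0.5000 |
| $\Delta=2$ | 0.4585 | 0.4575 | 0.4510 | 0.4508 | 0.4444 |

*Table 2: The optimal constant $R$ and the classical bound $S$.*

## 7 Conclusion

Under a fixed deadline, the optimal learner collects evidence as cheaply as possible while always keeping enough rounds to recover from a surprise. We computed the resulting regret for two Gaussian arms and characterized it in general. Beyond two Gaussian arms we have no closed form, and the algorithm of Theorem 3 is not computationally efficient.

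## References

- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Dong, K. and Ma, T. (2022). Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.
- Garivier, A., Kaufmann, E. and Lattimore, T. (2016). On explore-then-commit strategies. *NeurIPS*.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Jin, T., Xu, P., Xiao, X. and Gu, Q. (2021). Double explore-then-commit: Asymptotic optimality and beyond. *COLT*.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
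- Lan, K. K. G., Simon, R. and Halperin, M. (1982). Stochastically curtailed tests in long-term clinical trials. *Sequential Analysis*.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? *AISTATS*.
- Qin, C. and Russo, D. (2024). Optimizing adaptive experiments. arXiv:2402.10592.
- Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. *JASA*.
- Xiong, X. (1995). A class of sequential conditional probability ratio tests. *JASA*.
- Yang, J., Tan, V. Y. F. and Jin, T. (2024). Best arm identification with minimal regret. arXiv:2409.18909.
- Zhang, Q. and Ying, L. (2023). Fast and regret optimal best arm identification: Fundamental limits and low-complexity algorithms. arXiv:2309.00591.

## Appendix A: Related Works

### A.1 Regret with Commitment

Jin et al. (2021) attain the unrestricted known-gap constant with a multistage algorithm whose commitment time is random. Yang, Tan and Jin (2024) show that, without a gap bound, minimal regret at confidence $\delta$ forces expected length $\omega(\log(1/\delta))$. Qin and Russo (2024) describe the trade-off between length and regret under adaptive stopping.

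### A.2 Sequential Testing

Robbins and Siegmund (1974) used the information scale $I(p,q)$ to reduce assignments to the inferior arm in open-ended tests. Stochastic curtailment (Lan, Simon and Halperin, 1982; Xiong, 1995) stops a trial when a reversal at its planned end is unlikely. The bonus of EWR applies a related idea to the allocation.

### A.3 Fixed Budgets and Structured Bandits

Komiyama, Tsuchiya and Honda (2022) characterized minimax fixed-budget error rates by a batched game. Our reserve is the value of a game of that kind, started with prior evidence. The estimate, plan and test structure in Appendix C.3 follows Lattimore and Szepesvári (2017) and Dong and Ma (2022).

For fixed-budget error exponents, the natural instance-wise benchmark is generally unattainable (Degenne, 2023; Goldberger, 2026). Theorem 3 shows that regret under a fixed budget does admit an instance-optimal algorithm.

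## Appendix B: Proofs of Main Results

Write $L=\log T$. In lower bounds we assume $m:=T_{\rm c}=(c+o(1))L$. This loses nothing, since an algorithm that meets one deadline meets any later one.

### B.1 A Change of Measure

**Lemma 1.** Fix $\lambda\in\mathcal D^A$ and $\gamma<1$. Let $Q$ be the law of the algorithm when the reward $X_t$ is drawn from the family with a mean $y_t$ determined by the past and $A_t$. Suppose all $y_t$ lie in a compact subset of $\mathcal D$ independent of $T$.

Let $F$ be an event determined by the first $m$ rounds and $\hat a$, on which $\sum_{t\le m}\mathsf{KL}(y_t,\lambda_{A_t})\le\gamma L$. If $\mathbb P_\lambda(F)\le T^{-1+o(1)}$, then $Q(F)\to0$.

**Proof.** Let $\theta(y)$ be the natural parameter with mean $y$. Then
$$\log\frac{dQ}{d\mathbb P_\lambda}=\sum_{t\le m}\mathsf{KL}(y_t,\lambda_{A_t})+M,\qquad M=\sum_{t\le m}\big(\theta(y_t)-\theta(\lambda_{A_t})\big)(X_t-y_t).$$
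Under $Q$, the summands of $M$ are martingale differences, so $\mathbb E_QM^2=O(L)$. For $0<\varepsilon<1-\gamma$,
$$Q(F)\le Q(M>\varepsilon L)+T^{\gamma+\varepsilon}\,\mathbb P_\lambda(F)\to0.\qquad\square$$

### B.2 Proof of Theorem 1

Put $s=1/I-1/J>0$. Expanding both sides gives
$$\big(\sqrt{2l/I}-h\big)^2-(2l-h^2J)s=\big(\sqrt{2l/J}-h\sqrt{J/I}\big)^2.$$
In the second branch of $b$ we have $2l>h^2J>h^2I$. It follows that always
$$b\ge\beta:=\sqrt{(2l-h^2J)_+\,s},$$
and that the two branches agree when $h^2J^2=2lI$.

Draw each arm's reward sequence in advance. Let $\hat\mu_{a,p}$ be the mean of the first $p$ rewards of arm $a$.

**Bounding the Error.** Let $\alpha=\min\{1,\Delta/h\}$. If the incumbent is never pulled in Step 3, both final counts are $m/2$. That comparison is wrong with probability at most $e^{-m\Delta^2/8}\le e^{-\alpha^2l}$.

Otherwise, let $(p,q)$ be the counts just before the incumbent's last pull. Define
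$$X=\hat\mu_{i,p}-\hat\mu_{j,q},\qquad Y=\hat\mu_{i,p+1}-\hat\mu_{j,m-p-1}.$$
An error requires that $X\ge b(p,q)$ and that $Y$ is zero or has the wrong sign. We bound this event for each fixed triple $(i,p,q)$.

Put $\delta=\mu_i-\mu_j$. Then $X\sim\mathcal N(\delta,1/I)$, $Y\sim\mathcal N(\delta,1/J)$ and $\operatorname{Cov}(X,Y)=1/J$. So $X-Y\sim\mathcal N(0,s)$ is independent of $Y$.

If $h^2J\ge2l$, the condition on $Y$ alone has probability at most $e^{-J\Delta^2/2}\le e^{-\alpha^2l}$. Assume now $h^2J<2l$. The variables
$$W_\pm=\frac\beta s(X-Y)\pm hJ(Y-\delta)$$
are centered Gaussians with variance $\beta^2/s+h^2J=2l$. There are three cases.

- **$\delta=\Delta$.** An error gives $X\ge\beta$ and $Y\le0$. Hence $W_-\ge\beta^2/s+hJ\Delta\ge2\alpha l$.
- **$\delta=-\Delta$, first branch.** The branch condition is equivalent to $\beta/s\le hJ$. An error gives $X\ge\beta$ and $Y\ge0$. Hence
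$$W_+=\frac\beta sX+\Big(hJ-\frac\beta s\Big)Y+hJ\Delta\ge2\alpha l.$$
- **$\delta=-\Delta$, second branch.** Here $X-\delta\ge b+\Delta\ge\alpha\sqrt{2l/I}$.

Each of these tail events has probability at most $e^{-\alpha^2l}$. There are at most $m^2/2$ triples, so a union bound proves the error estimate.

**Bounding Regret before the Deadline.** For $v>0$, define
$$\Phi(v)=\min_r\Big\{\frac1r+\frac{v^2}{2l-h^2r(m-r)/m}\Big\}=\frac{v}{l\,R(v,m/l)},$$
where $r\in(0,m/2]$ ranges over values with a positive denominator. We claim that in Step 3,
$$b(p,q)>v\quad\Longrightarrow\quad \frac1q\ge\Phi(v)-\frac8{m^2}.\tag{2}$$

Allow real $p\ge m/2-1$. If $(p,q)$ is in the second branch, decrease $p$ continuously. At $p=m/2-1$ we have $J=m/4\ge2l/h^2$, which is in the first branch. So we meet the boundary between the branches, and $\sqrt{2l/I}-h$ only increases on the way. It therefore suffices to treat the first branch.

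There, with $r=m-p-1$, the inequality $b>v$ implies $2l>h^2J$ and
$$\frac1q-\frac1r+\frac1{p(p+1)}=s>\frac{v^2}{2l-h^2r(m-r)/m}.$$
Since $p(p+1)\ge m^2/8$, claim (2) follows.

Fix $\varepsilon\in(0,\Delta)$. With probability at least $1-4me^{-\varepsilon^2\sqrt m/8}$, every $\hat\mu_{a,p}$ with $\sqrt m\le p\le m$ is within $\varepsilon/2$ of $\mu_a$. On this event, Step 2 pulls only the best arm. Step 3 pulls the other arm only when $b>\Delta-\varepsilon$. By (2), its count at the deadline is at most
$$\lceil\sqrt m\rceil+1+\big(\Phi(\Delta-\varepsilon)-8/m^2\big)^{-1}.$$

The term $8/m^2$ is negligible because $\Phi\ge2/m$. The complementary event contributes $o(m)$ to the regret, and a wrong commitment contributes at most $\Delta$. The function $R$ is continuous, so letting $T\to\infty$ and then $\varepsilon\to0$ completes the proof. $\square$

### B.3 Proof of Theorem 2

Suppose $c<8/h^2$. Let $Q$ give both arms mean 0, and take $\lambda^\pm=\pm(h/2,-h/2)$. The divergence sum against either instance is $mh^2/8=(ch^2/8+o(1))L$. By Lemma 1, both $Q(\hat a=1)$ and $Q(\hat a=2)$ tend to zero, which is impossible.

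Now let $c\ge8/h^2$, and shift coordinates so that $\mu=(0,-\Delta)$. Fix $r\in(0,c/2]$ with $g=g(r)>0$, and fix
$$0<z<\frac{rg}{g+\Delta^2r}.$$
In particular $z<r$. Let $\tau$ be the round in which arm 1 receives its $\lceil(c-r)L\rceil$-th pull, and let
$$E=\{\tau\le m,\ N_\tau(2)\le zL\}.$$
For large $T$, the event $E$ contains $\{N_m(2)\le zL\}$. We show that $\mathbb P_\mu(E)\to0$.

**The Changed Environment.** On $E$, put $x=N_\tau(2)/L$. Let $Q$ agree with $\mu$, except that on $E$, after round $\tau$, the two means become
$$y_2=\frac{\Delta x}{r-x},\qquad y_1=-\frac r{c-r}\,y_2 .$$
These means are bounded, and $Q(E)=\mathbb P_\mu(E)$. Consider the instances
$$\lambda^\pm=\pm\frac hc\,\big(r,\ -(c-r)\big).$$
They have gap $h$ and opposite optimal arms. For either of them,
$$|y_1-\lambda_1|=\frac r{c-r}\,|y_2-\lambda_2|\le|y_2-\lambda_2|.$$

**The Divergence.** Whatever the algorithm pulls after $\tau$, the divergence sum on $E$ is therefore at most $(K_x+o(1))L$, where
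$$
\begin{aligned}
K_x&=\tfrac12\Big[(c-r)\lambda_1^2+x(\Delta+\lambda_2)^2+(r-x)(y_2-\lambda_2)^2\Big]\\
&=\tfrac12\Big[\frac{h^2r(c-r)}c+\frac{\Delta^2rx}{r-x}\Big].
\end{aligned}
$$
The terms linear in $\lambda_2$ cancel because $(r-x)y_2=x\Delta$. The last expression increases in $x$, and our choice of $z$ gives $K_z<1$.

Apply Lemma 1 to $E\cap\{\hat a=2\}$ with $\lambda^+$, and to $E\cap\{\hat a=1\}$ with $\lambda^-$. This gives $Q(E)\to0$. Hence $\mathsf{Reg}_\mu(T)\ge(1-o(1))\Delta zL$. Taking the supremum over $z$ and $r$ yields (1). $\square$

### B.4 Proof of Corollary 1

By scaling, take $h=1$. The choice $r=2/(1+\Delta)$, together with $g(r)\ge2-r$, gives the lower bound.

Theorems 1 and 2 imply that $R$ is nonincreasing in $c$, so it remains to treat $c=8$. There
$$\frac{\Delta}{R(\Delta,8)}=\min_{0<r<4}\Big\{\frac1r+\frac{8\Delta^2}{(4-r)^2}\Big\}=:\varphi(\Delta).$$
The unique minimizer satisfies $(4-r)^3=16\Delta^2r^2$. At that point the ratio of the second term to the first is $w=2\Delta/\sqrt{4-r}\ge\Delta$. By the envelope theorem,
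$$(\log\varphi)'(\Delta)=\frac2\Delta\cdot\frac w{1+w}\ge\frac2{1+\Delta}.$$
Thus $(1+\Delta)^2/(2\varphi(\Delta))$ is largest at $\Delta=1$. There $r=1.182\ldots$ and $\varphi=1.8534\ldots$, so the ratio is $1.079\ldots$ $\square$

## Appendix C: Proofs for General Bandits

### C.1 Basic Facts

The mean $\bar y$ of $n$ independent rewards with expectation $\lambda$ lies in $\mathcal Y$ almost surely. Chernoff's bound gives, for every interval $B$,
$$\mathbb P(\bar y\in B)\le e^{-n\inf_{y\in B}\mathsf{KL}(y,\lambda)}.$$
Hence $\mathbb P(n\mathsf{KL}(\bar y,\lambda)\ge u)\le2e^{-u}$. Integrating, for $\varepsilon\in(0,1)$,
$$\mathbb E\,e^{(1-\varepsilon)n\mathsf{KL}(\bar y,\lambda)}\le2/\varepsilon.\tag{3}$$

**Lemma 2.** In each $(k,\eta)$-game, either the learner has a Borel winning strategy, or the adversary has a winning strategy whose replies lie in $\mathcal D$.

**Proof.** Fix the arms named. The final reply sequences at which the learner loses form an open set, since losing means that two suitable scores are strictly below 1.

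An earlier position is losing exactly when every arm admits a reply leading to a losing position. This is a finite intersection of projections of open sets, so it is open by induction. From a position that is not losing, the learner names the first arm that admits no such reply, which is a Borel rule. From a losing position, openness lets the adversary reply in the dense subset $\mathcal D$. $\square$

### C.2 Proof of the Lower Bound in Theorem 3

Fix a $c$-admissible algorithm and $\mu\in\mathcal M$. Write $N_t$ for the vector of counts.

**Lemma 3.** Let $x\in\mathbb R_+^A$, $s\in[0,c]$ and $t=\min\{m,\lfloor sL\rfloor\}$.

1. If $\rho(x)>c-s$, then $\mathbb P_\mu(N_t\le xL)\to0$.
2. If $x$ is not conclusive, then $\mathbb P_\mu(N_m\le xL)\to0$.

**Proof.** For part 1, choose $\eta$ with $c-s+(A+1)\eta<\rho(x)$, and set $k=\lfloor(c-s)/\eta\rfloor+A+1$. Then $k\eta<\rho(x)$, so the adversary has a winning strategy as in Lemma 2.

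This strategy has only $A^k$ possible plays. For each play, fix two survivors with different optimal arms. Let $\gamma<1$ be the largest of their final scores over all plays.

Let $Q$ agree with $\mu$ through round $t$. Split each arm's later pulls into consecutive batches of size $\lfloor\eta L\rfloor$. When a batch of arm $a$ opens, name $a$ in the game, and use the adversary's reply as the mean throughout that batch. At most $(m-t)/\lfloor\eta L\rfloor+A$ batches open, which is at most $k$ for large $T$. Complete the play arbitrarily.

One of the two chosen survivors, say $\lambda$, has $a^*(\lambda)\ne\hat a$. On $\{N_t\le xL\}$, its divergence sum is at most $\gamma L$. Apply Lemma 1 to each of the finitely many chosen instances. We obtain $\mathbb P_\mu(N_t\le xL)=Q(N_t\le xL)\to0$.

For part 2, take $\lambda$ with $a^*(\lambda)\neq a^*(\mu)$ and $e_x(\lambda)<1$. Apply Lemma 1 with $Q=\mathbb P_\mu$ to $\{N_m\le xL,\ \hat a=a^*(\mu)\}$, and use $\mathbb P_\mu(\hat a\ne a^*(\mu))\to0$. $\square$

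Taking $x=0$ and $s=0$ shows that $c\ge c_0$.

Next fix $n$ and let $\varepsilon=c/n$. Put $t_j=\min\{m,\lfloor j\varepsilon L\rfloor\}$ for $j<n$, and $t_n=m$. Let $X^j$ be $N_{t_j}/L$ with each coordinate rounded up to a multiple of $\varepsilon$.

These vectors range over a finite set independent of $T$. So by Lemma 3, with probability tending to one, $X^n$ is conclusive and $\rho(X^j)\le c-j\varepsilon$ for all $j<n$. Also $|X^{j+1}|\le(j+A+2)\varepsilon$ for large $T$.

On that event, $(X^j)$ is a schedule of duration at most $c+(A+2)\varepsilon$. Its cost exceeds $\sum_a\Delta_aN_m(a)/L$ by at most $\varepsilon\sum_a\Delta_a$. Take expectations, then let $T\to\infty$ and $n\to\infty$. $\square$

### C.3 Proof of the Upper Bound in Theorem 3

Fix $0<\varepsilon<1/(c+3)$ and a compact interval $\mathcal K\subset\mathcal D$. Put $\ell=L/(1-(c+3)\varepsilon)$.

**A Tolerance.** There is $\xi\in(0,\varepsilon]$ such that
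$$\mathsf{KL}(y,\lambda)\ge(1-\varepsilon)\mathsf{KL}(v,\lambda)-\varepsilon\quad\text{for all }v\in\mathcal K,\ |y-v|\le3\xi,\ \lambda\in\mathcal D.\tag{4}$$
To see this, write $y=(1-\varepsilon)v+\varepsilon y'$. For small $\xi$, we have $y'\in\mathcal D$ and $\mathsf{KL}(y',v)\le1$. The function $f=\mathsf{KL}(\cdot,\lambda)-\mathsf{KL}(\cdot,v)$ is affine. Hence $\mathsf{KL}(y,\lambda)\ge f(y)=(1-\varepsilon)f(v)+\varepsilon f(y')$, which gives (4).

**A Plan.** Take a reference instance $\nu\in\mathcal M\cap\mathcal K^A$ and a schedule for $\nu$ of duration at most $c+\varepsilon$. In this step, $e_x$ and $\rho$ refer to $\nu$. For each $j<n$, fix a Borel winning strategy from $x^j$ with $|x^{j+1}|+k_j\eta_j\le c+2\varepsilon$.

For $j=0,\dots,n-1$, the plan does the following.

1. It raises the counts to $\lceil x^{j+1}\ell\rceil$.
2. It checks that every sampled arm $a$ has empirical mean within $3\xi$ of $\nu_a$.
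3. If the check fails, it plays strategy $j$, using the means of fresh batches of size $\lceil\eta_j\ell\rceil$ as replies. It selects the survivors' common optimal arm, or any arm if none survive, and stops.

If all checks pass, it selects $a^*(\nu)$. The selected arm is played from then on. The plan takes at most $(c+2\varepsilon)\ell+O(1)$ rounds.

**Its Error.** Let the true instance be any $\lambda\in\mathcal M$. By Chernoff's bound and (4), the check at $x^j$ passes with probability at most
$$\exp\big(-\ell\,[(1-\varepsilon)e_{x^j}(\lambda)-\varepsilon|x^j|]\big).$$
If strategy $j$ is then played and errs, $\lambda$ did not survive. So the fresh batches added at least $1-e_{x^j}(\lambda)$ to its score. By (3) and Markov's inequality, this has conditional probability at most
$$(2/\varepsilon)^{k_j}\exp\big(-(1-\varepsilon)\ell\,[1-e_{x^j}(\lambda)]\big).$$

The terms $e_{x^j}(\lambda)$ cancel in the product. If instead all checks pass and the selection is wrong, then $e_{x^n}(\lambda)\ge1$, and the first bound suffices. Since $|x^j|\le c+1$, the total error is at most a constant times $e^{-\ell(1-(c+2)\varepsilon)}$. The constant does not depend on $\lambda$ or $T$. So the error is at most $1/T$ for large $T$.

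**Choosing the Plan.** Partition $\mathcal K^A$ into finitely many cells of sup-norm diameter at most $\xi$. In each cell where this is possible, choose a reference and a schedule of duration at most $c+\varepsilon$. Choose them with cost within $\varepsilon$ of the infimum over all such pairs in the cell.

The algorithm first estimates the means from $\lceil\sqrt L\rceil$ pulls of each arm, and then discards those samples. Among the chosen references within $2\xi$ of the estimate, it runs the plan of least cost. If there is none, it plays a winning strategy from $0$ with $k\eta\le c+\varepsilon$. Such a strategy exists because $c\ge c_0$, and the same error bound applies to it.

**Its Regret.** Let $\mu\in\mathcal M\cap\mathcal K^A$ have $C(\mu,c)<\infty$. With probability tending to one, the estimate is within $\xi/2$ of $\mu$. The reference of $\mu$'s own cell is then eligible, so the chosen plan has cost at most $C(\mu,c)+\varepsilon$.

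The chosen reference is within $5\xi/2$ of $\mu$. Hence all checks pass with probability tending to one, and the gaps of the two instances differ by at most $5\xi$. The remaining events contribute $o(L)$ before selection. Wrong selections contribute $O(1)$. Therefore
$$\frac{\mathsf{Reg}_\mu(T)}{L}\le\frac{C(\mu,c)+(5c+6)\varepsilon}{1-(c+3)\varepsilon}+o(1).$$
The $o(1)$ is uniform in such $\mu$ by Chebyshev's inequality, since there are finitely many plans and variances are bounded on $\mathcal K$.

Finally, take $\varepsilon_i\downarrow0$ and $\mathcal K_i\uparrow\mathcal D$. Choose increasing $T_i$ beyond which the $i$-th algorithm has error at most $1/T$ and all its $o(1)$ terms are below $\varepsilon_i$. Use that algorithm when $T_i\le T<T_{i+1}$. The result is $c$-admissible, so $C(\mu,c)$ is finite by the lower bound. It attains $C(\mu,c)$ on every instance. $\square$

### C.4 Proof of Theorem 4

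Dividing means by $h$ and multiplying counts by $h^2$ preserves all scores, so take $h=1$. Then $G_a\ge2$, and $x_a(u)\le1$ for $u\ge1$.

**The Classical Bound.** If $\lambda\in\mathcal G$ has optimal arm $a\ne1$, then $(\mu_1-\lambda_1)+(\lambda_a-\mu_a)\ge\Delta_a+1$. Cauchy–Schwarz gives
$$e_x(\lambda)\ge G_a\,I(x_1,x_a).\tag{5}$$
So the vector $(u,x_2(u),\dots,x_A(u))$ is conclusive.

Conversely, let $x$ be conclusive. Put $u=\max\{x_1,1\}$ and $t=2/(u(\Delta_a+1))\le1$. Moving arm 1 to $\mu_1-t$ and arm $a$ to $\mu_1-t+1$ gives an instance of $\mathcal G$. Hence
$$ut^2+x_a(\Delta_a+1-t)^2\ge2,$$
which rearranges to $x_a\ge x_a(u)$. If $|x|\le c'$ and $c'\ge A$, then $u\le U(c')$. Thus $S(c')$ is the least cost of a conclusive vector with $|x|\le c'$.

**The Outer Inequalities.** Let $u'=U(c-4)$ and $u=U(c)$. Then
$$u'\ge c-3-A\ge\max\{3(A-1),\,3c/8\},\qquad u\ge3c/4.$$
For $v\ge3(A-1)$, the derivative of $v+\sum_ax_a(v)$ is $1-\sum_a(G_av-1)^{-2}\ge24/25$. So $S$ is continuous and strictly decreasing on $[c-4,\infty)$, and $u-u'\le25/6$. Consequently
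$$\frac{x_a(u')}{x_a(u)}=1+\frac{u-u'}{uu'(G_a-1/u')}\le1+\frac{25/6}{(9c^2/32)(5/3)}<1+\frac9{c^2}.$$

**The Lower Bound on $C$.** Suppose $x$ is not conclusive. Take $\lambda$ with optimal arm $a\neq1$ and $e_x(\lambda)<1$. Clip $\lambda_a$ to $[\mu_a,\mu_1+1]$, and reset $\lambda_b=\min\{\mu_b,\lambda_a-1\}$ for $b\ne a$. This does not increase $e_x(\lambda)$, and it ensures $\|\lambda-\mu\|_\infty\le\Delta_{\max}+1$.

An adversary who always replies with the means of $\lambda$ keeps both $\lambda$ and $\mu$ alive whenever $k\eta<\kappa:=2/(\Delta_{\max}+1)^2$. So $\rho(x)\ge\kappa$. In a schedule of duration at most $c'$, the first conclusive point therefore has $|x|\le c'-\kappa$. Letting $c'\downarrow c$ gives $C(\mu,c)\ge S(c-\kappa)$.

**The Upper Bound on $C$.** Let $\lambda,\lambda'\in\mathcal G$ have different optimal arms $a,b$. Their difference $v=\lambda-\lambda'$ satisfies $v_a-v_b\ge2$. For every reply $y$,
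$$\tfrac12(y-\lambda_a)^2+\tfrac12(y-\lambda'_a)^2\ge v_a^2/4,$$
and likewise for arm $b$. So weights $w_a,w_b$ on these two arms add at least
$$\tfrac14\big(w_av_a^2+w_bv_b^2\big)\ge I(w_a,w_b)\tag{6}$$
to the sum of the two scores. This holds whether the weight comes from $x$ or from moves. In particular, the two instances cannot both survive once each of the two arms has weight 4. Rounding weights up to multiples of $\eta$ costs nothing as $\eta\to0$.

Let $U=U(c-4)$. Follow the path that first raises each suboptimal coordinate to $x_a(U)$ and then raises $x_1$ to $U$. Its endpoint is conclusive and has cost $S(c-4)$. We claim that $|x|+\rho(x)\le c$ along the path.

If $x_1\le4$, the learner wins by bringing every arm to weight 4. Thus $|x|+\rho(x)\le4A\le c$.

Suppose instead that $x_1=u\in(4,U]$, and put $\sigma=1/u-1/U$. By (5), every instance whose optimal arm is not 1 already has score at least
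$$\frac{G_a}{G_a+\sigma}\ge1-\frac\sigma2.$$
The learner gives additional weight $2\sigma$ to each arm other than 1. By (6), at most one of these arms is now optimal for an instance with score below 1. The learner gives that arm a further weight 4, and wins because arm 1 already has weight above 4.

Since $uU\ge12(A-1)$,
$$\rho(x)\le\frac{2(A-1)(U-u)}{uU}+4\le U-u+4.$$
Hence $|x|+\rho(x)\le U+\sum_{a\ne1}x_a(U)+4\le c$, as claimed.

Fine subdivisions of this path are schedules of duration at most any given $c'>c$. Therefore $C(\mu,c)\le S(c-4)$. $\square$
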